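# When soft arc consistency reaches the optimal bound without negative costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Soft arc consistency (SAC) operations shift costs in a valued constraint satisfaction problem in order to expose a lower bound. Cooper et al. showed that if intermediate costs may be negative, a linear program gives the best such bound, the OSAC bound. Without negative costs, they showed that *some* improvement is possible exactly when the problem is not virtual arc consistent (VAC).

We determine the best bound obtainable without negative costs, for rational or infinite costs under ordinary addition. On a connected problem which is not VAC, it is the OSAC bound itself. When this bound is finite, a sequence of operations attaining it can be found in compressed form in polynomial time.

We also prove that if a VAC problem has finite costs and its cost functions share a binary symmetric fractional polymorphism, then its lower bound is its optimum. Unless P = NP, this covers every tractable finite-valued language. It follows that every problem over such a language is solved by a sequence of SAC operations with no negative cost, of pseudo-polynomial length when costs are integers. Finally, we give binary problems with $6h+4$ variables and costs at most $2^h$ on which establishing VAC without negative costs takes at least $2^h-1$ operations.

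*Keywords:* valued constraint satisfaction, soft arc consistency, virtual arc consistency, linear programming, fractional polymorphism

## 1. Introduction

A valued constraint satisfaction problem (VCSP) asks for the minimum of a sum of local cost functions over finite domains. Branch and bound solvers obtain lower bounds by shifting costs between these functions and collecting them in a constant term $c_\varnothing$.

Cooper, de Givry, Sanchez, Schiex, Zytnicki and Werner [4] studied two ways of planning such shifts. *Optimal soft arc consistency* (OSAC) finds the best ones by solving Schlesinger's linear program [21], but relies on loans: intermediate problems may contain negative costs. *Virtual arc consistency* (VAC) uses only operations which keep all costs non-negative. A sequence of these can increase $c_\varnothing$ exactly when the problem is not VAC [4, Theorem 7.3]. The increase guaranteed by that proof is exponentially small, and the resulting algorithm may run forever [4, Appendix A].

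We strengthen this theorem from *some increase* to *the optimal increase*. On a connected problem which is not VAC, every reformulation that improves the bound with loans can also be reached without them (Theorem 3.1). So the optimum over sequences with non-negative costs can be computed in polynomial time, whereas finding an optimal arc consistency closure over the integers is NP-hard [5].

Loans are therefore needed only on components which are already VAC. Our second result is that they are not needed there either, if costs are finite and the cost functions share a binary symmetric fractional polymorphism (Theorem 4.2). In [4], this was proved for submodular and permuted submodular functions. Kolmogorov, Thapper and Živný [15] later showed that the linear program solves every finite-valued language with such a polymorphism, and Thapper and Živný [22] that all other finite-valued languages are NP-hard. We thus obtain the full tractable side of their dichotomy from operations which never create a negative cost. The restriction to finite costs matters: for crisp constraints, Kun and Szegedy [17] showed that linear programming solves more languages than arc consistency.

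Our third result is an exponential lower bound on the number of operations with non-negative costs needed to establish VAC (Theorem 5.1). It holds however the operations are chosen.

The VAC algorithm is close to the Augmenting DAG algorithm [16, 24], and was extended to general linear programs in [8]. Max-sum diffusion is now known to converge to a fixed point [23], which need not be optimal. Our first proof borrows an idea from continuous Petri nets, where reachability is decidable in polynomial time [9]: enable transitions by firing small amounts, then follow a line segment. What we add is that failure of VAC enables everything, together with bounds on the length of the sequence. The intersection theorem of Göös et al. [10], which describes reversible resolution as the common part of resolution and unary Sherali–Adams, is similar in spirit. Algebraic precedents are credited in Section 4.

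Section 2 fixes notation. Sections 3, 4 and 5 prove the three results in turn, and Section 6 discusses their limits.

## 2. Valued constraint satisfaction and soft arc consistency

A VCSP $P$ has variables $1,\dots,n$ with finite domains $d_i$, a constant $c_\varnothing$, a unary cost function $c_i$ for each variable, and a cost function $c_S$ for each $S$ in a set $C^+$ of scopes of size at least 2. Cost functions are given as tables with entries in $\mathbb Q^+\cup\{\infty\}$ and are combined by ordinary addition. We write $\ell(S)$ for the set of tuples on $S$, and put

$$e=|C^+|,\qquad r=\max_{S\in C^+}|S|,\qquad N=\sum_{S\in C^+}\sum_{i\in S}|d_i| .$$

The *incidence graph* joins each $S\in C^+$ to its variables. Connectivity and components refer to this graph.

There are three *SAC operations*, each with a weight $\alpha\ge0$.

- $\mathsf{Project}(S,i,a,\alpha)$ adds $\alpha$ to $c_i(a)$ and subtracts it from every $c_S(t)$ with $t_i=a$.
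- $\mathsf{Extend}(i,a,S,\alpha)$ does the reverse.
- $\mathsf{UnaryProject}(i,\alpha)$ subtracts $\alpha$ from every $c_i(a)$ and adds it to $c_\varnothing$.

None of them changes the total cost of an assignment.

**Definition 2.1.** A *SAC sequence* is a finite sequence of SAC operations in which all costs are non-negative after every step. A *SAC transformation* requires non-negative costs only at the end.

**Definition 2.2.** Bool$(P)$ is the classical CSP which allows exactly the values and tuples of cost zero. $P$ is *virtual arc consistent* (VAC) if the arc consistency closure of Bool$(P)$ is non-empty.

As in [4], we assume throughout that infinite costs have been propagated by generalized arc consistency, that values of infinite cost have been deleted, and that $c_\varnothing<\infty$. The propagation takes polynomially many SAC operations and does not affect the closure of Bool$(P)$. After it, only finite weights can move, so infinite entries never change and we ignore them.

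For $p=(p^S_i(a))\in\mathbb Q^N$, define

$$c^p_i(a)=c_i(a)+\sum_{S\ni i}p^S_i(a),\qquad c^p_S(t)=c_S(t)-\sum_{i\in S}p^S_i(t_i).$$

The OSAC linear program is

$$\text{maximize }\sum_i u_i\quad\text{subject to}\quad c^p_i(a)\ge u_i,\quad c^p_S(t)\ge 0. \tag{1}$$

A feasible $(p,u)$ has *gain* $g=\sum_i u_i$. It defines the VCSP $P^{p,u}$ with cost functions $c^p_i-u_i$, $c^p_S$ and constant $c_\varnothing+g$. Every SAC transformation produces a problem of this form. The *OSAC bound* is $c_\varnothing$ plus the value of (1). It can be infinite only if some cost is infinite.

The dual of (1) is the *basic linear program* (BLP). It minimizes expected cost over probability distributions on the sets $d_i$ and $\ell(S)$ whose marginals agree.

**Theorem 2.3** (Cooper et al. [4, Theorem 7.3]). *Some SAC sequence increases $c_\varnothing$ if and only if $P$ is not VAC.*

## 3. Reaching the optimal bound without negative costs

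Let $\delta$ be the least positive finite entry of the non-constant cost functions. It exists whenever $P$ is not VAC. When all costs are finite, let $M$ be the sum of the maxima of these functions.

**Theorem 3.1.** *Let $P$ be a connected VCSP with $n\ge2$ which is not VAC, and let $(p,u)$ be a feasible solution of (1) with gain $g>0$.*

*(a) Some SAC sequence transforms $P$ into $P^{p,u}$. It has the form $\sigma_1\sigma_2^K\sigma_3$, where each block $\sigma_j$ has at most $3N$ operations. The blocks, and $K$ in binary, can be computed from $P$ and $(p,u)$ in polynomial time.*

*(b) If all costs are finite, some SAC sequence transforming $P$ into $P^{p,u}$ has length*

$$O\!\left(erN\,\frac Mg\Big(N+\log\frac M\delta\Big)\right).$$

The idea is to postpone UnaryProject. The small gain given by Theorem 2.3 is instead spread over all non-unary cost functions, where it takes the place of the loans.

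Let $\Omega$ be the convex set of those $p$ for which all entries of $c^p$ are non-negative. A *move* changes one coordinate of $p$ and stays in $\Omega$. A move is exactly a valid Project or Extend, and its inverse is also a move. All norms below are maximum norms.

**Lemma 3.2.** *Let $p,p'\in\Omega$, and suppose that every non-unary entry of $c^p$ is at least $r\|p'-p\|$. Then at most $N$ moves, depending only on $p'-p$, lead from $p$ to $p'$.*

**Proof:** First raise the coordinates which must increase. Unary costs only grow, and each non-unary cost falls by at most $r\|p'-p\|$. Then lower the other coordinates. Now non-unary costs only grow, and unary costs fall monotonically to their final values, which are non-negative. ∎

**Lemma 3.3.** *Let $P$ be connected, and attach rationals $b_v$ with sum zero to the nodes of its incidence graph. There is a vector $z(b)$, with $\|z(b)\|\le\sum_v\max(b_v,0)$, whose addition to any $p$ adds the constant $b_v$ to the cost function at each node $v$.*

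*If moreover $b_v\ge0$ at every node except one variable $i_0$, and $p$ and $p+z(b)$ lie in $\Omega$, then at most $N$ moves lead from $p$ to $p+z(b)$.*

**Proof:** Fix a spanning tree, rooted at $i_0$ in the second case. Across each tree edge, send from parent to child the sum of $b_v$ over the child's subtree. Sending a constant across $\{i,S\}$ changes the $|d_i|$ coordinates $p_i^S(a)$ by that amount, with the appropriate sign. This defines $z(b)$ and gives the bound on its norm.

In the second case all amounts sent are non-negative. Treat the edges from the root downwards. Each entry then first rises and afterwards falls monotonically to its final value, so it is never negative. ∎

The next lemma is the construction in the proof of [4, Theorem 7.3], with the operations counted.

**Lemma 3.4.** *If $P$ is connected, $n\ge2$ and $P$ is not VAC, then at most $2N$ moves lead from $0$ to a point $q$ such that, for some variable $i_0$, we have $c^q_{i_0}(a)\ge\delta4^{-N}$ for all $a\in d_{i_0}$.*

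**Proof:** Run arc consistency on Bool$(P)$ until some domain $d_{i_0}$ is empty, and take the deleted values in order. A deleted value $(i,a)$ either has positive unary cost or has lost its support in some scope $S$. In the second case, project from $c_S$ to $c_i(a)$. In both cases, then extend from $c_i(a)$ to every scope containing $i$. Give the $j$th operation the weight $\delta/2^j$.

By induction, after $j$ operations every positive cost is at least $\delta/2^j$ and no positive cost has become zero. Moreover, once a value has been treated, it and all tuples containing it have positive cost. So every operation subtracts only from positive entries and is valid. There are at most $\sum_i|d_i|+N\le2N$ operations. ∎

**Proof of Theorem 3.1:** Take $q$ and $i_0$ from Lemma 3.4, and let $\lambda=\min(\delta4^{-N},g/2)$.

By Lemma 3.3 we can add a vector to $p$ which subtracts $u_i$ from each $c_i$ and then adds $g$ to $c_{i_0}$. Call the result $p^*$. Then $p^*\in\Omega$, and $\mathsf{UnaryProject}(i_0,g)$ turns $c^{p^*}$ into $P^{p,u}$. It remains to reach $c^{p^*}$ by moves.

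Let $w=z(b)$, where $b_{i_0}=-1$, $b_S=1/e$ for $S\in C^+$, and $b_v=0$ elsewhere. Put

$$x=q+\lambda w,\qquad y=p^*+gw .$$

Both points lie in $\Omega$. By Lemmas 3.3 and 3.4, at most $3N$ moves lead from $0$ to $x$. By Lemma 3.3 and the reversibility of moves, at most $N$ moves lead from $y$ to $p^*$.

Parametrize the segment from $x$ to $y$ affinely by $s\in[\lambda,g]$. Non-unary entries are at least $\lambda/e$ at $x$ and at least $g/e$ at $y$. Hence

$$\text{at the point with parameter } s,\ \text{all non-unary entries are at least } s/e. \tag{2}$$

(a) Cut the segment into $K=\max(1,\lceil er\|y-x\|/\lambda\rceil)$ equal parts. By (2) and Lemma 3.2, one block $\sigma_2$ of at most $N$ moves traverses each part. All the numbers involved have polynomial size.

(b) Every entry of $c^x$ and of $c^y$ lies in $[0,M]$. Indeed, it is one of the non-negative terms in the cost of some complete assignment, and these terms sum to at most $M$. For the same reason $g\le M$.

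We first find $y'$ with $c^{y'}=c^y$ and $\|y'-x\|\le3M$. Fix a complete assignment $t^\circ$, let $\Delta=y-x$, and put $\bar\Delta^S_i(a)=\Delta^S_i(a)-\Delta^S_i(t^\circ_i)$. This number is the difference between the changes in $c_S$, from $x$ to $y$, at two tuples which differ only at $i$. So $\|\bar\Delta\|\le2M$.

The coordinates of $\Delta-\bar\Delta$ do not depend on $a$, so this vector adds a constant $b_v$ at each node $v$. Since $\bar\Delta$ does not alter the entries selected by $t^\circ$, the number $b_v$ is the change from $x$ to $y$ in the entry which $t^\circ$ selects at $v$. Thus $\sum_v b_v=0$ and $\sum_v\max(b_v,0)\le M$. We can take $y'=x+\bar\Delta+z(b)$.

Property (2) also holds on the segment from $x$ to $y'$. Traverse it in phases, each taking $s$ to $\min(2s,g)$. A phase starting at $s$ covers a distance of at most $3Ms/(g-\lambda)\le6Ms/g$. Cut it into $\lceil6erM/g\rceil$ equal parts. Each has length at most $s/(er)$, so Lemma 3.2 applies. There are $\lceil\log_2(g/\lambda)\rceil\le\lceil2N+\log_2(M/\delta)\rceil$ phases, which gives the bound. ∎

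**Corollary 3.5.** *For any VCSP $P$, the supremum of the constants reached by SAC sequences is $c_\varnothing+\sum_j g_j$, where $j$ ranges over the components which are not VAC and $g_j$ is the value of (1) on component $j$. If this supremum is finite, it is attained, and an optimal sequence can be found in compressed form in polynomial time.*

**Proof:** The operations acting on one component form a SAC sequence for that component. They gain at most the value of (1) on it, and by Theorem 2.3 they gain nothing if it is VAC.

Conversely, a component which is not VAC has $g_j>0$. Apply Theorem 3.1(a) to an optimal solution of (1), or to solutions of arbitrarily large gain if $g_j=\infty$. A component with one variable needs only a single UnaryProject. ∎

## 4. Problems solved without negative costs

Corollary 3.5 leaves one obstacle: a component may be VAC without being solved. We now rule this out for all tractable finite-valued languages.

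**Definition 4.1.** An $m$-ary *operation* for $P$ is a family $f$ of maps $f_i:d_i^m\to d_i$, applied to tuples componentwise. It is *symmetric* if permuting its arguments does not change its value, and *idempotent* if $f_i(a,\dots,a)=a$ for all $i$ and $a$. A *fractional polymorphism* is a probability distribution $\omega$ on $m$-ary operations such that, for every unary or non-unary cost function $c_S$ and all tuples $t^1,\dots,t^m$,

$$\sum_f\omega(f)\,c_S\big(f(t^1,\dots,t^m)\big)\le\frac1m\sum_{j=1}^m c_S(t^j). \tag{3}$$

It is symmetric (idempotent) if all operations in its support are. For a language, that is, a set of cost functions on one domain, the definition is the same with a single map $f$.

Functions which are submodular on chains or on arbitrary lattices have a binary symmetric fractional polymorphism. So do $k$-submodular, skew bisubmodular and tree-submodular functions [15]. Every finite-valued language without one is NP-hard [22, Theorem 6].

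**Theorem 4.2.** *Let $P$ have finite costs and a binary symmetric fractional polymorphism. If $P$ is VAC, then it has an assignment of cost $c_\varnothing$.*

The proof repeatedly shrinks an arc consistent part of Bool$(P)$, using one of two reductions. The first follows Bulatov's use of edges and maximal components [2], with edges found by varying unary costs, as in [22]. The second uses central relations [20], as in the absorption theorem of Barto and Kozik [1], and restricts to a class of a simple quotient, as Zhuk does [25]. The new step is Lemma 4.7, which shows that the second reduction is available whenever the first one fails.

### 4.1. Reduction to a core

Give every variable the domain $D_0=d_1\times\dots\times d_n$, and let the cost functions read only the $i$th component of variable $i$. This merely duplicates values, so it affects neither the optimum, nor the value of the BLP, nor VAC. The cost functions now form a language $\Gamma$ on $D_0$ with a binary symmetric fractional polymorphism.

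A language is a *core* if its unary fractional polymorphisms have only injective operations in their support. We use the following facts on finite-valued languages.

1. The BLP gives the optimum of every instance if and only if there is a binary symmetric fractional polymorphism, and if and only if there are symmetric ones of all arities $m\ge2$ [15, Theorem 5].
2. There is a map $\gamma:D_0\to D_0$ which sends optimal assignments of every instance to optimal assignments, and such that the restriction $\Gamma'$ of $\Gamma$ to $D=\gamma(D_0)$ is a core [22, Section 2.4].
3. A core solved by the BLP has an idempotent binary symmetric fractional polymorphism [22, Corollary 1].
4. For each value $a$ of a core, some unary function $\chi_a$ with unique minimizer $a$ can be obtained from its cost functions by fixing arguments to constants, forming non-negative combinations and minimizing over variables [11; 22, Proposition 3].

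Restriction to $D$ preserves optima and cannot decrease the value of the BLP, so the BLP solves $\Gamma'$. The constructions in Fact 4 preserve the idempotent fractional polymorphism of Fact 3. By Fact 1, the language $\Gamma'\cup\{\chi_a:a\in D\}$ therefore has a symmetric fractional polymorphism $\omega_m$ of each arity $m\ge2$. We normalize so that $\chi_a(a)=0$.

Let $\mathcal O$ be the union of the supports of the $\omega_m$. Applying (3) to $\chi_a$ shows that every operation in $\mathcal O$ is idempotent. It also gives, for $a,b\in D$,

$$\Pr_{f\sim\omega_m}\big[f(a,\dots,a,b)\ne a\big]=O(1/m).$$

For large $m$, a union bound yields a symmetric operation $\mathrm{nu}\in\mathcal O$ with $\mathrm{nu}(a,\dots,a,b)=a$ for all $a,b$. Near-unanimity operations arise in a similar way in [7].

Call a non-empty set $R\subseteq D^k$ *closed* if it is preserved by $\mathcal O$. Write $\langle R\rangle$ for the least closed set containing $R$. Projections commute with $\langle\cdot\rangle$. By (3), if $F$ has all the $\omega_m$ as fractional polymorphisms, then

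$$\text{the minimizers of }F\text{ on a closed set form a closed set.} \tag{4}$$

### 4.2. Edges

An *edge* is a closed set with two elements. Fix $f_2$ in the support of $\omega_2$, and direct an edge as $s\to t$ if $f_2(s,t)=t$. Since $f_2$ is commutative, each edge has exactly one direction. A projection maps an edge either to a point or to an edge, with the same direction.

Let $\mathcal U$ be the set of non-negative combinations of the functions $x\mapsto\chi_a(x_j)$ on $D^k$. For each $t\in D^k$ it contains $\chi_t(x)=\sum_j\chi_{t_j}(x_j)$, which vanishes only at $t$.

**Lemma 4.3.** *Let $R$ be closed, $V\in\mathcal U$, and let $t\in R$ not minimize $V$ on $R$. Then there is an edge $\{t,s\}\subseteq R$ with $V(s)<V(t)$.*

**Proof:** For $s\in R$ with $V(s)<V(t)$, and $F\in\mathcal U$, let

$$\rho_s(F)=\frac{F(s)-F(t)}{V(t)-V(s)} .$$

These are linear forms in the coefficients of $F$, and they are pairwise distinct. For suppose $\rho_s=\rho_{s'}$ with $s\ne s'$ and $V(s)\ge V(s')$. Then for some $\theta\in(0,1]$ we have $F(s)=\theta F(s')+(1-\theta)F(t)$ for all $F$. This fails for $F=\chi_s$.

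Increase the coefficients of $\chi_t$ slightly and generically. We obtain $F\in\mathcal U$ with unique minimizer $t$ for which the positive numbers $\rho_s(F)$ are distinct. Let $s$ give the least of them. The minimizers of $F+\rho_s(F)V$ on $R$ are exactly $t$ and $s$, so they form an edge by (4). ∎

**Corollary 4.4.** *Let $R$ be closed and let $\pi$ be a projection onto some of its coordinates.*

*(a) Any two elements of $R$ are joined by a path of edges in $R$, ignoring directions.*

*(b) If $t\in R$ and $\{\pi(t),b\}\subseteq\pi(R)$ is an edge, then there is an edge $\{t,s\}\subseteq R$ with $\pi(s)=b$.*

**Proof:** For (a), apply Lemma 4.3 repeatedly with $V=\chi_{t'}$, where $t'$ is the target. For (b), apply it to the closed set $R\cap\pi^{-1}(\{\pi(t),b\})$ with $V=\chi_b\circ\pi$. ∎

Write $s\leadsto t$ if a directed path, possibly empty, leads from $s$ to $t$ within the closed set under consideration. Let $\mathrm{Top}(R)$ be the set of $t\in R$ such that $t\leadsto s$ implies $s\leadsto t$. Define $\mathrm{Bot}(R)$ in the same way with all directions reversed. Both sets are non-empty.

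**Lemma 4.5.** *For $R$ closed and $\pi$ a projection, $\pi(\mathrm{Top}(R))=\mathrm{Top}(\pi(R))$. The same holds for $\mathrm{Bot}$.*

**Proof:** Directed paths project to directed paths. By Corollary 4.4(b), they also lift from any chosen preimage of their first point.

Let $t\in\mathrm{Top}(R)$ and $\pi(t)\leadsto b$. Lift this path to $t\leadsto s$. Then $s\leadsto t$, so $b\leadsto\pi(t)$. Hence $\pi(t)\in\mathrm{Top}(\pi(R))$.

Conversely, let $a\in\mathrm{Top}(\pi(R))$. Choose $t$ with $\pi(t)=a$, and $t'\in\mathrm{Top}(R)$ with $t\leadsto t'$. Then $a\leadsto\pi(t')$, so $\pi(t')\leadsto a$. Lifting this path from $t'$ gives an element of $\mathrm{Top}(R)$ which projects to $a$. The proof for Bot is symmetric. ∎

### 4.3. Simple quotients

By an *algebra* we mean a homomorphic image of a closed set, with the operations $\mathcal O$. Finite products of algebras are algebras. A subalgebra of a product is *subdirect* if it projects onto each factor.

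**Definition 4.6.** A closed set $A$ is *balanced* if $\langle\mathrm{Top}(A)\rangle=\langle\mathrm{Bot}(A)\rangle=A$.

Throughout this subsection, $A$ is balanced and $|A|\ge2$. We let $\kappa:A\to Q$ be the quotient map by a maximal proper congruence. So $|Q|\ge2$, and the only congruences of $Q$ are equality and $Q^2$. For $T\subseteq Q\times B$, write $T(b)=\{q:(q,b)\in T\}$.

**Lemma 4.7.** *Let $B$ be an algebra and $T\subseteq Q\times B$ a subdirect subalgebra. If $T(b)=Q$ for some $b$, then $T=Q\times B$.*

**Proof:** By taking preimages, we may assume that $B$ is a closed set. By Corollary 4.4(a), it suffices to show that $T(b')=Q$ whenever $T(b)=Q$ and $\{b,b'\}$ is an edge. Suppose that $b\to b'$. The closed set

$$R=\{(a,y)\in A\times\{b,b'\}:\kappa(a)\in T(y)\}$$

projects onto $A$ and onto $\{b,b'\}$, and $\mathrm{Top}(\{b,b'\})=\{b'\}$.

By Lemma 4.5, every $a\in\mathrm{Top}(A)$ extends to an element of $\mathrm{Top}(R)$, and the second component of this element is $b'$. So the closed set $\kappa^{-1}(T(b'))$ contains $\mathrm{Top}(A)$. As $A$ is balanced, this set is $A$. If $b'\to b$, use Bot instead. ∎

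**Lemma 4.8.** *A subdirect subalgebra $T\subseteq Q\times B$ is either $Q\times B$ or the graph of a homomorphism from $B$ onto $Q$.*

**Proof:** We first claim that $T=Q\times B$ if every two elements of $Q$ lie in a common set $T(b)$.

Otherwise, by Lemma 4.7, no $T(b)$ equals $Q$. Let $\{q_1,\dots,q_k\}$ be a set of least size contained in no $T(b)$, so that $k\ge3$. By idempotence,

$$T'=\{(x,y)\in Q^2:\{x,y,q_3,\dots,q_k\}\subseteq T(b)\text{ for some }b\}$$

is a subalgebra. By the minimality of $k$, it is reflexive and $T'(q_3)=Q$. But $(q_1,q_2)\notin T'$, contradicting Lemma 4.7. This proves the claim.

Now let $W$ be the set of pairs which lie in a common $T(b)$. It is a reflexive symmetric subalgebra of $Q^2$. If $W$ is equality, then $T$ is the graph of a surjective homomorphism.

Otherwise the transitive closure of $W$ is a congruence other than equality, so the relational power $W^{2^j}$ equals $Q^2$ for some $j$. By the claim, a reflexive symmetric subalgebra of $Q^2$ whose square is $Q^2$ is itself $Q^2$. Hence $W=Q^2$, and the claim gives $T=Q\times B$. ∎

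**Lemma 4.9.** *A homomorphism $\varphi$ from a finite product of algebras onto $Q$ depends on only one factor.*

**Proof:** By induction it suffices to treat a product $B_1\times B_2$. We use the standard near-unanimity argument [18] to show that

$$\varphi(x,u)=\varphi(y,v)\quad\text{implies}\quad\varphi(x,u)=\varphi(y,u). \tag{5}$$

Let $m$ be the arity of nu, and let $z_j$ be its value on $j$ copies of $y$ and $m-j$ copies of $x$. For $j<m$, apply nu to $j$ copies of $(y,u)$ and $m-j$ copies of $(x,u)$. The result is $(z_j,u)$. Replacing one copy of $(x,u)$ by $(y,v)$ changes the result to $(z_{j+1},u)$, but does not change its image under $\varphi$. Since $z_0=x$ and $z_m=y$, this proves (5).

Suppose that $\varphi$ depends on the first factor, say $\varphi(x,u)\ne\varphi(y,u)$. By (5), no $v$ has $\varphi(y,v)=\varphi(x,u)$. So the subdirect subalgebra $\{(\varphi(b_1,b_2),b_1)\}$ of $Q\times B_1$ is proper. By Lemma 4.8 it is a graph, which means that $\varphi$ does not depend on the second factor. ∎

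Apply an operation from the support of $\omega_{|Q|}$ to a list of all elements of $Q$, and call the result $q^*$. By symmetry, every automorphism of $Q$ fixes $q^*$ (compare [3]). For an algebra $B$, let

$$B^*=\{b\in B:\varphi(b)=q^*\text{ for every homomorphism }\varphi\text{ from }B\text{ onto }Q\}.$$

**Lemma 4.10.** *If $\pi:R\to B$ is a surjective homomorphism of algebras, then $\pi(R^*)=B^*$. Each $R^*$ is a non-empty subalgebra, and $A^*\ne A$.*

**Proof:** Composing with $\pi$ shows that $\pi(R^*)\subseteq B^*$.

For the converse, choose a longest list, possibly empty, of homomorphisms $\varphi_1,\dots,\varphi_k:R\to Q$ such that

$$\Phi=(\pi,\varphi_1,\dots,\varphi_k):R\to B\times Q^k$$

is surjective. Given $b\in B^*$, choose $t$ with $\Phi(t)=(b,q^*,\dots,q^*)$.

Let $\varphi$ be any homomorphism from $R$ onto $Q$. The image of $(\varphi,\Phi)$ is subdirect in $Q\times(B\times Q^k)$, and it is proper because the list is longest. By Lemmas 4.8 and 4.9, there are two cases:

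- $\varphi=\psi\circ\pi$ for a homomorphism $\psi$ from $B$ onto $Q$;
- $\varphi=\psi\circ\varphi_j$ for some $j$ and some automorphism $\psi$ of $Q$.

In both cases $\varphi(t)=q^*$. Hence $t\in R^*$.

Taking $B$ with one element shows that $R^*$ is non-empty. It is a subalgebra by idempotence. Finally, $A^*\subseteq\kappa^{-1}(q^*)\ne A$. ∎

### 4.4. Proof of the theorem and consequences

**Proof of Theorem 4.2:** Define a *system* to be a family of closed sets $A_i\subseteq D$ and $R_S\subseteq D^S$ such that $c_i$ vanishes on $A_i$, $c_S$ vanishes on $R_S$, and $R_S$ projects onto $A_i$ for each $i\in S$.

A system exists. Since $P$ is VAC, every non-constant cost function has minimum zero. Apply $\gamma$ to the domains and relations of the arc consistency closure of Bool$(P)$, and then apply $\langle\cdot\rangle$. By Fact 2 and (4), all costs remain zero.

Choose a system with $\sum_i|A_i|$ least. By Lemma 4.5, the sets $\langle\mathrm{Top}(A_i)\rangle$ and $\langle\mathrm{Top}(R_S)\rangle$ form a system contained in it, and likewise for Bot. So every $A_i$ is balanced.

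Suppose that some $A_{i}$ has at least two elements, and apply Section 4.3 with $A=A_{i}$. By Lemma 4.10, the sets $A_j^*$ and $R_S^*$ form a strictly smaller system, a contradiction. So all the $A_i$ are singletons, and their elements form an assignment of cost $c_\varnothing$. ∎

If the given fractional polymorphism is idempotent, it survives the restriction of domains to single values. Such an assignment can then be found without backtracking, and without knowing the polymorphism, by maintaining arc consistency in Bool$(P)$.

**Corollary 4.11.** *Let $P$ have finite costs and a binary symmetric fractional polymorphism. Then some SAC sequence raises $c_\varnothing$ to the optimum of $P$, and such a sequence can be found in compressed form in polynomial time. If the costs are integers and $M\ge1$, there is such a sequence of length $O\big(n+erNM(N+\log M)\big)$.*

**Proof:** Treat each component separately, with constant term zero. If it is VAC, its optimum is zero by Theorem 4.2. Otherwise its optimum is the value of (1), by Fact 1 and duality, and Corollary 3.5 applies. With integer costs, a component which is not VAC has $g\ge1$ and $\delta\ge1$, so Theorem 3.1(b) gives the length. ∎

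Both results fail for infinite costs, as the language of Kun and Szegedy shows [17, Example 99]. On $\{-1,0,1\}$, impose the crisp constraints

$$x+y+z\ge1,\qquad x'+y'+z'\le-1,\qquad x=x',\quad y=y',\quad z=z'.$$

They are preserved by the symmetric operations which return $1$ if the mean of their arguments is at least $1/3$, return $-1$ if it is at most $-1/3$, and return $0$ otherwise. The problem is VAC, so no SAC sequence increases $c_\varnothing$. Yet it has no solution.

## 5. Long sequences are unavoidable

The example in [4, Appendix A] shows that bad choices can keep the VAC algorithm from terminating. On that example, other choices succeed at once. We now give problems on which every choice is slow. They encode a Markov chain which keeps returning to its start, using linear equations between marginals in the manner of Průša and Werner [19].

**Theorem 5.1.** *For each $h\ge1$ there is a connected binary VCSP with $6h+4$ variables, domains of size at most 4 and costs in $\{0,1,2^h\}$, with the following properties.*

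*(a) After any SAC sequence of length $L$, we have $c_\varnothing\le L/(4(2^h-1))$.*

*(b) Every SAC sequence which establishes VAC has length at least $2^h-1$.*

*(c) The OSAC bound is $1/4$.*

**Proof:** Let $E=\{+1,-1\}\times\{0,1\}$. For $0\le k\le h$, take variables $X_k,X'_k,X''_k$ with domain $E$, and $Z_k$ with domain $\{+1,-1,*\}$. For $0\le k<h$, take $Y_k$ with domain $E$, and $V_k$ with domain $\{+1,-1\}$. Define $\pi_j(v,s)$ to be $v$ if $s=j$, and $*$ otherwise.

Each binary cost function is attached to one of the maps below. It is $0$ on the graph of the map and $2^h$ elsewhere.

| Variables | Map |
|---|---|
| $X_k\to X'_k$ and $X'_k\to X''_k$ | identity |
| $X''_k\to X_k$, for $k<h$ | $(v,s)\mapsto(v,1-s)$ |
| $X''_h\to X_h$ | a 4-cycle on $E$ |
| $X_k\to Z_k$ and $Y_k\to Z_0$ | $\pi_0$ |
| $Y_k\to Z_{k+1}$ | $\pi_1$ |
| $X_k\to V_k$ and $Y_k\to V_k$ | $(v,s)\mapsto v$ |

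The value $(+1,0)$ of $X_0$ has cost 1. All other unary costs, and $c_\varnothing$, are zero.

(a) We use two weightings $\mu$ and $\nu$ of the entries. In both, a pair on the graph of a map has the weight of its source value, and all other pairs have weight zero.

Let $\mu$ be uniform on each domain, except that it is $(\frac14,\frac14,\frac12)$ on $Z_k$. Every map carries $\mu$ to $\mu$, so all SAC operations preserve

$$c_\varnothing+\langle\mu,c\rangle=\tfrac14. \tag{6}$$

Every value has weight at least $1/4$, so no unary cost ever exceeds 1. Hence every Project or Extend in a SAC sequence has weight at most 1.

Put $H_k=2^h-2^k$ and define $\nu$ as follows.

- On $X_k$, $X'_k$ and $X''_k$: $\nu(v,s)=vH_k$.
- On $Z_k$: $\nu(v)=vH_k$ and $\nu(*)=0$.
- On $Y_k$: $\nu(v,0)=vH_0$ and $\nu(v,1)=vH_{k+1}$.
- On $V_k$: $\nu(v)=2vH_k$.

As $\nu$ sums to zero on each domain, UnaryProject preserves $\langle\nu,c\rangle$. Since $H_h=0$, every map carries $\nu$ to $\nu$, except $Y_k\to V_k$. There the discrepancy at each value has absolute value $2H_k-H_0-H_{k+1}=1$. So each operation changes $\langle\nu,c\rangle$ by at most 1.

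Initially $\langle\nu,c\rangle=H_0$, and $|\nu|\le4H_0\mu$ entrywise. After $L$ operations, (6) gives

$$H_0-L\le\langle\nu,c\rangle\le4H_0\left(\tfrac14-c_\varnothing\right).$$

This proves (a).

(b) Suppose that VAC holds after $L<2^h$ operations. Each operation changes a binary cost by at most 1, so all pairs off the graphs still have positive cost. In the arc consistency closure of the zero-cost CSP, each map therefore sends the surviving values of its source onto the surviving values of its target.

In particular, the surviving set of $X_k$ is invariant under the map of its triangle. So all of $X_h$ survives. If all of $X_{k+1}$ survives, then so do $\pm1$ in $Z_{k+1}$, then $(\pm1,1)$ in $Y_k$, and then both values of $V_k$. By invariance, all of $X_k$ survives.

By downward induction all values of every $X_k$ survive, and hence so do all values of every variable. Thus every entry of positive $\mu$-weight is zero. By (6) we have $c_\varnothing=1/4$, and (a) gives $L\ge2^h-1$.

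(c) The weighting $\mu$ is a BLP solution of cost $1/4$. Consider any BLP solution. Let $\eta$ be its total mass off the graphs, and let $x_k$ be the probability of $(+1,0)$ at $X_k$. Its cost is $x_0+2^h\eta$.

Across each map, the probabilities of a set and of its preimage differ by at most the mass off that graph. For $k<h$, follow the triangle at $X_k$, then pass through $V_k$ to $Y_k$, and from there through $Z_0$ and $Z_{k+1}$ to $X_0$ and $X_{k+1}$. No map is used twice, so

$$|2x_k-x_0-x_{k+1}|\le\eta .$$

By induction, $|x_h-x_0|\le(2^h-1)\eta$.

At $X_h$, consecutive values of the 4-cycle have probabilities differing by at most $\eta$. So $|x_h-\frac14|\le\eta$. It follows that $x_0+2^h\eta\ge1/4$. ∎

Each iteration of the VAC algorithm of [4] applies $O(N)$ operations. On these problems it therefore needs $2^{\Omega(h)}$ iterations, whatever rule guides it. The problems also have $M=O(h2^h)$ and $g=1/4$. So the linear dependence on $M/g$ in Theorem 3.1(b) is optimal up to a factor polynomial in $N$, and the compression in Theorem 3.1(a) is necessary.

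## 6. Conclusion

On each connected component, SAC operations with non-negative costs either cannot improve the bound at all or can do as well as OSAC. Arc consistency in Bool$(P)$ tells which case holds. For tractable finite-valued languages, the first case occurs only when the component is already solved. In general, the necessary sequences can be exponentially long, even if the aim is only to establish VAC.

These results have three limits. Our optimal sequences are computed from a solution of (1), so they do not give a faster way to find the OSAC bound. We have not treated addition with a finite ceiling. Finally, SAC operations need not preserve a fractional polymorphism, so Corollary 4.11 says that some sequence reaches the optimum, not that every sequence establishing VAC does. The stronger statement holds for submodular functions on chains [4, Corollary 10.4]. We have not settled it for all tractable finite-valued languages.
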